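# How Far Must One Look? Local Certificates of Per-Group Generalization for Shared Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model shared among several groups may overfit a small group far less than a model trained on that group alone. Cousins, Kumar and Venkatasubramanian (2024) quantify this with the Rademacher average of a class of nearly optimal models, but the slack that defines their class is four times the Rademacher average of the *entire* hypothesis class. We remove this global quantity. For any monotonic malfare function and any bounded loss, one may use every slack that exceeds the Rademacher average of its own restricted class by a complexity-free margin. The *smallest* empirical fixed point therefore certifies generalization, whereas classical localization uses the largest. Up to the margin, no monotone function of the same Rademacher averages gives a better bound. In a least-squares example the guarantee improves from order $m^{-1/4}$ to $m^{-1/2}$. In a classification example it improves from a constant to order $m^{-1/2}$, even against fully iterated localization.

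## 1 INTRODUCTION

Learned models often serve underrepresented groups poorly (Buolamwini and Gebru, 2018), and scarce training data is one of the causes (Chen et al., 2018). Welfare-centric learning responds by training one model $\hat h$ to minimize a *malfare function* of the per-group empirical risks (Cousins, 2021). A small group then needs to know whether its training risk under $\hat h$ can be trusted.

Cousins, Kumar and Venkatasubramanian (2024), henceforth CKV, answer as follows. Let $\hat\rho_i(s)$ be the empirical Rademacher average, on the sample of group $i$, of the models that would be competitive if their risk on group $i$ were reduced by a *slack* $s$. Ignoring concentration terms, their main theorem bounds the generalization error of group $i$ by
$$2\hat\rho_i(s)\qquad\text{at}\qquad s=4\hat\rho_i(\infty),$$
where $\hat\rho_i(\infty)$ is the Rademacher average of the whole class. Models that training would never select still inflate this slack. For a sufficiently rich class, the restriction has no effect.

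We prove, under the same assumptions and again up to concentration terms, the bound
$$2\hat\rho_i(s)\qquad\text{for every } s \text{ with}\qquad s\ge\hat\rho_i(s).$$
Iterating the CKV argument does not give this. Iteration starts from the whole class and halts at the largest fixed point of $\hat\rho_i$, as does the classical theory of local Rademacher averages. Our condition is checked at one slack and asks nothing of the models outside the corresponding class. To our knowledge, the result is new even for ordinary empirical risk minimization with one group.

Section 2 fixes notation and reviews earlier work. Section 3 states the bound, shows in what sense it is optimal, and specializes it to linear models. Section 4 separates it from the CKV bound and from iterated localization. Proofs appear in Appendix A.

## 2 BACKGROUND

We first describe the setting, which is that of CKV, and then discuss the closest results.

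### 2.1 Preliminaries

Let $\mathcal H$ be a hypothesis class and $\ell$ a loss with values in an interval of length $r$. Write $f_h(x,y)=\ell(h(x),y)$. For a sample $z=(z_1,\dots,z_m)$ and a distribution $\mathcal D$, the empirical and true risks are
$$\hat R(h,z)=\frac1m\sum_{l=1}^m f_h(z_l),\qquad R(h,\mathcal D)=\mathbb E_{\mathcal D}f_h .$$
We assume that suprema are measurable and that near-maximizers can be chosen measurably, as is the case for countable $\mathcal H$.

**Group-Fair Learning.** There are $g$ groups with independent samples $\mathbf z_j\sim\mathcal D_j^{m_j}$. A malfare function $W:\mathbb R^g\to\mathbb R$ is assumed only to be *monotonic*, that is, nondecreasing in each argument. Examples are the utilitarian malfare $W(u)=w\cdot u$, the egalitarian malfare $\max_j u_j$, and power-means with negative arguments clipped to zero. The learner returns an *empirical malfare minimizer*
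$$\hat h\in\operatorname*{argmin}_{h\in\mathcal H}W\big(j\mapsto\hat R(h,\mathbf z_j)\big),$$
which we assume exists. Ties may be broken arbitrarily.

**Statistical Background.**

**Definition 1 (Rademacher Averages).** For independent uniform signs $\sigma_1,\dots,\sigma_m$ and $\mathcal G\subseteq\mathcal H$, put
$$C(h,z,\sigma)=\frac1m\sum_{l=1}^m\sigma_lf_h(z_l),\qquad \hat{\mathfrak R}(\mathcal G,z)=\mathbb E_\sigma\sup_{h\in\mathcal G}C(h,z,\sigma).$$
This lies in $[0,r/2]$ if $\mathcal G$ is nonempty, and is $-\infty$ otherwise.

Fix $\delta\in(0,1)$ and let
$$\tau=\frac r{2\sqrt m},\qquad \varepsilon=r\sqrt{\frac{\ln(1/\delta)}{2m}}=\tau\sqrt{2\ln(1/\delta)}.$$
We write $\tau_i,\varepsilon_i$ when $m=m_i$. A function $F$ of $m$ independent variables has *bounded differences* if changing one variable changes $F$ by at most $r/m$. The McDiarmid and Efron–Stein inequalities (see Boucheron et al., 2013) then give, for $u\ge0$,
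$$\mathbb P\big(\pm(F-\mathbb EF)\ge u\big)\le e^{-u^2/2\tau^2},\qquad \operatorname{Var}F\le\tau^2. \tag{1}$$
At $u=\varepsilon$ the tail bound equals $\delta$. The variance bound and Cantelli's inequality give
$$\mathbb P(F>\mathbb EF-\tau)\ge\tfrac12,\qquad\text{and}\qquad \mathbb P(F\ge c)\ge\tfrac12\ \Longrightarrow\ \mathbb EF\ge c-\tau. \tag{2}$$

**Restricted Classes.** Fix a group $i$. Let $\Phi_h(u)$ be the empirical malfare of $h$ with its $i$th argument replaced by $u$. This function is nondecreasing and does not depend on $\mathbf z_i$.

**Definition 2 (Rademacher Profile).** For $0\le s<\infty$, let
$$\hat{\mathcal H}_i(s)=\Big\{h\in\mathcal H:\ \Phi_h\big(\hat R(h,\mathbf z_i)-s\big)\le\inf_{h'\in\mathcal H}\Phi_{h'}\big(\hat R(h',\mathbf z_i)+2\varepsilon_i\big)\Big\},$$
and let $\hat{\mathcal H}_i(\infty)=\mathcal H$. The *profile* of group $i$ is $\hat\rho_i(s)=\hat{\mathfrak R}(\hat{\mathcal H}_i(s),\mathbf z_i)$.

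These classes contain $\hat h$ and grow with $s$. They are the restricted classes of CKV with the slack left free. In this notation, Theorem 4 of CKV states that with probability at least $1-6\delta$,
$$\big|R(\hat h,\mathcal D_i)-\hat R(\hat h,\mathbf z_i)\big|\le B_i^{\rm CKV}:=2\hat\rho_i\big(4\hat\rho_i(\infty)+4\varepsilon_i\big)+2\varepsilon_i. \tag{3}$$

### 2.2 Related work

Earlier guarantees for minimax and malfare objectives apply uniform convergence to each group separately (Diana et al., 2021; Cousins, 2021). The bound (3) is the sharpest per-group guarantee we know for general malfare minimization. We take from CKV both the form of the restricted class and the idea of conditioning on the other groups' samples.

We do not use their theorem itself. One step of its proof compares an infimum of true risks with an infimum of empirical risks through Hoeffding's inequality for a single hypothesis, and that comparison fails for classes that can fit noise. Lemma 4 takes the place of this step.

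**Localization.** For a single distribution, Koltchinskii and Panchenko (2000), Bartlett et al. (2005) and Koltchinskii (2006) bound risk by fixed points of local Rademacher averages. These results control all scales above the fixed point. Bartlett et al. do so through a sub-root majorant. Koltchinskii uses the transform $\inf\{s:\sup_{t\ge s}\psi(t)/t\le c\}$ of a local complexity $\psi$. Bartlett et al. (2010) give finer sample-based estimates for star-shaped classes under a Bernstein condition, and show that no sample-based estimate is sharp for all problems. These methods exploit variance and can give rates faster than $m^{-1/2}$, which we do not attempt.

**Data-dependent hypothesis sets.** The classes $\hat{\mathcal H}_i(s)$ are empirical *Rashomon sets* (Semenova et al., 2022). General bounds for data-dependent sets involve a ghost sample, a stability coefficient, or an information term (Foster et al., 2019; Sachs et al., 2023; Dupuis et al., 2024; Tuci et al., 2025). Ours uses only the observed set on the observed sample.

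**Multi-group learning.** Recent work designs predictors that compete with the best hypothesis on every group (Okoroafor, 2026; Sun et al., 2026). Our task is instead to certify the given shared model $\hat h$.

## 3 LOCAL CERTIFICATES FOR FAIR TRAINING

Localization usually traps $\hat h$ in a non-random class, and the first trap must be set using the complexity of all of $\mathcal H$. We argue in the other direction, by showing that overfitting forces the profile to be large at *every* small slack.

The intuition is as follows. Suppose the true risk of $\hat h$ exceeds its training risk by $\gamma$. Draw Rademacher signs, and replace the positively signed training points by fresh ones, one at a time. Each replacement changes the training risk of $\hat h$ and its correlation with the signs by the same amount, and the total change is about $\gamma/2$. So for every $v\le\gamma/2$ we meet a sample on which $\hat h$ is within $v$ of optimal and has correlation $v$. Each sample along the way has the law of the original one, so we expect
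$$\hat\rho_i(s)\gtrsim\min\{s,\gamma/2\}.$$
A single slack with $\hat\rho_i(s)$ noticeably below $s$ then implies $\gamma\lesssim2\hat\rho_i(s)$.

Section 3.1 makes this precise for fixed risk thresholds. Section 3.2 transfers it to malfare minimization.

### 3.1 Theoretical Risk Budgets

A *budget* is a non-random function $b:\mathcal H\to[-\infty,\infty]$. Given a budget, define
$$S(z,s)=\{h:\hat R(h,z)<b(h)+s\},\qquad\rho(z,s)=\hat{\mathfrak R}(S(z,s),z).$$

**Theorem 3 (Overfitting Raises the Profile).** Let $z\sim\mathcal D^m$. For every budget $b$ there is a non-random $\gamma\ge\varepsilon$ with the following properties.

1. With probability at least $1-\delta$, every $h$ with $\hat R(h,z)\le b(h)$ satisfies $|R(h,\mathcal D)-\hat R(h,z)|\le\gamma$.
2. If $\gamma>\varepsilon$, then for each $v\in[0,(\gamma-\varepsilon)/2]$ and $u\ge0$, with probability at least $1-e^{-u^2/2\tau^2}$,
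$$\rho(z,\ v+\varepsilon+11\tau+u)\ \ge\ v-\frac{11\tau+u}2 .$$

Once the other groups' samples are fixed, malfare minimization is governed by a budget. Roughly, $b(h)$ is the largest risk on group $i$ that $h$ can afford while still attaining a typical optimal value.

**Lemma 4 (Budgets for Malfare Minimization).** Condition on $\mathbf z_j$ for all $j\ne i$. There is a budget $b$ such that, with probability at least $1-2\delta$ over $\mathbf z_i$, both of the following hold.

1. Every empirical malfare minimizer satisfies $\hat R(\hat h,\mathbf z_i)\le b(\hat h)$.
2. $S(\mathbf z_i,s)\subseteq\hat{\mathcal H}_i(s)$ for all $s\ge0$.

### 3.2 Empirical Certificates

Neither $b$ nor $\gamma$ is observable, but neither appears in the final bound. Define the *margin*
$$\Delta_i(s)=\tfrac52\varepsilon_i+18\tau_i+3\tau_i\sqrt{\ln(1+s/\tau_i)},$$
which does not depend on $\mathcal H$. Call a finite slack $s\ge0$ *admissible* if
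$$s\ \ge\ \hat\rho_i(s)+\Delta_i(s). \tag{4}$$
Since $\ln(1+x)\le1+x/6\le(1+x/12)^2$ for $x\ge 0$, we have
$$\Delta_i(s)\le\tfrac52\varepsilon_i+21\tau_i+s/4. \tag{5}$$
In particular, admissible slacks always exist. Our main result is that any of them may be used.

**Theorem 5 (Local Group-Regularized Bounds).** For any monotonic malfare function, any loss of range $r$, and any group $i$, let
$$B_i=2\inf\{\hat\rho_i(s): s\text{ admissible}\}+2\varepsilon_i+11\tau_i .$$

1. For any values of the other groups' samples, with probability at least $1-5\delta$ over $\mathbf z_i$, every empirical malfare minimizer satisfies
$$\big|R(\hat h,\mathcal D_i)-\hat R(\hat h,\mathbf z_i)\big|\le B_i .$$
2. On every sample, $B_i\le B_i^{\rm CKV}+16r/\sqrt{m_i}$.

By part 2, the theorem recovers (3) up to an absolute multiple of $r/\sqrt{m_i}$, which is the scale of the sampling error of a single hypothesis. Section 4 shows that it can improve on (3) by a factor of order $\sqrt{m_i}$.

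The slack may be chosen after seeing the data, for instance by doubling from $\tau_i$ until (4) holds. Any upper bound on $\hat\rho_i$ may replace it in both (4) and $B_i$. The Rademacher average of $\mathcal H$ is never needed.

The per-group bounds also control the objective.

**Corollary 6 (Local Malfare Bounds).**

1. With probability at least $1-5g\delta$,
$$W\big(j\mapsto R(\hat h,\mathcal D_j)\big)\le W\big(j\mapsto\hat R(\hat h,\mathbf z_j)+B_j\big).$$
2. Suppose $W$ is $\lambda$-Lipschitz for a norm $\|\cdot\|$, and $h^*$ minimizes the true malfare. With probability at least $1-6g\delta$,
$$W\big(j\mapsto R(\hat h,\mathcal D_j)\big)-W\big(j\mapsto R(h^*,\mathcal D_j)\big)\le\lambda\|j\mapsto B_j\|+\lambda\|j\mapsto\varepsilon_j\|.$$

**Optimality.** Could a different use of the profile do better? Fix $r=1$, $m$ and $\delta$, and drop the group index. A *rule* $A$ assigns a number to each nondecreasing $\varphi:[0,\infty]\to[0,\infty)$. It is *monotone* if $\varphi\le\varphi'$ implies $A(\varphi)\le A(\varphi')$. It is *sound* if, in every single-group problem, there is positive probability that all empirical minimizers have generalization error at most $A(\hat\rho)$. The global Rademacher bound, the bound (3), its iterates, and $B$ are all monotone rules.

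**Theorem 7 (Optimality Among Profile Bounds).** Let $\bar\Delta=\Delta(\tfrac12)+2\varepsilon=O\big(\sqrt{\ln(2m/\delta)/m}\big)$. For every sound monotone rule $A$ and every nondecreasing $\varphi:[0,\infty]\to[0,\frac12]$,
$$A(\varphi+\bar\Delta)\ \ge\ 2\inf\{\varphi(s): s<\infty,\ s\ge\varphi(s)+\Delta(s)\}.$$

Thus the complexity term of Theorem 5 is optimal at every profile, up to a shift of that profile by $\bar\Delta$. The proof also shows that neither the coefficient $1$ of $\hat\rho_i$ in (4) nor its coefficient $2$ in $B_i$ can be lowered.

### 3.3 Linear Hypothesis Classes

Let $h_\beta(x)=\beta\cdot x$ for $\beta$ in a subset of $\mathbb R^d$. Under the convexity assumptions of CKV's Lemma 6, each $\hat{\mathcal H}_i(s)$ is a convex set of parameters, so their Monte-Carlo method estimates the profile without change. When the objective is curved, there is also a closed form. Write $\hat W(\beta)$ for the empirical malfare, and $\|\beta\|_i^2$ for the mean of $(\beta\cdot x)^2$ over the sample of group $i$.

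**Corollary 8 (Curved Objectives).**

1. If $\hat\rho_i(s)\le\sqrt{\kappa(s+2\varepsilon_i)}$ for all finite $s\ge0$, then $B_i\le3\kappa+6\varepsilon_i+32\tau_i$.
2. Suppose $W$ is utilitarian with weights $w$, the loss is $L$-Lipschitz in the prediction, and on the observed data $\hat W(\beta)-\hat W(\hat\beta)\ge\mu\|\beta-\hat\beta\|_i^2$ for all $\beta$, where $\mu>0$. Then part 1 applies with $\kappa=L^2w_id/(\mu m_i)$.

With proportional weights $w_i=m_i/M$, where $M=\sum_jm_j$, we get $\kappa=L^2d/(\mu M)$. The dimension is thus divided by the *pooled* sample size. Inserting the same profile estimate into (3) leaves the geometric mean of $\kappa$ and $\hat\rho_i(\infty)$. Fast terms of this kind are familiar from stability under strong convexity (Bousquet and Elisseeff, 2002). Here curvature is needed only on the observed data.

## 4 EXAMPLES

We give two separations. In both, $r=1$, $\delta$ is fixed, and $m\to\infty$. The first is a convex problem in which a majority group regularizes a minority group.

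**Proposition 9 (Pooled Least Squares).** Let $m$ be a perfect square. Two groups have $M=m^{3/2}$ samples in total, of which $m$ belong to group $i$. In both groups, $x$ is uniform on the standard basis of $\mathbb R^m$ and $y$ is an independent uniform sign. Take $\beta\in[-1,1]^m$, loss $(\beta\cdot x-y)^2/4$, and utilitarian malfare with proportional weights. With probability tending to one,
$$B_i=O(m^{-1/2}),\qquad B_i^{\rm CKV}\ge\tfrac12m^{-1/4}.$$

The second shows that the smallest and largest fixed points can be far apart. One group suffices.

**Proposition 10 (Classification with Abstention).** Let $x$ be uniform on $\{1,\dots,m\}$ and $y$ an independent uniform sign, and draw $m$ samples. Let $\mathcal H$ consist of all binary classifiers under 0-1 loss, together with one hypothesis that always abstains at cost $p_m$. There is a choice of $p_m\in[0,1]$ for which, with probability tending to one,
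$$B=2\varepsilon+11\tau=O(m^{-1/2}),\qquad\text{while}\qquad\hat\rho(s)\ge\tfrac1{24}\ \text{ for all }s\ge3m^{-1/4}.$$

For large $m$ it follows that $B^{\rm CKV}\ge1/12$. Moreover, every iteration $s\leftarrow K\hat\rho(s)+c$ with $K\ge1$ and $c\ge0$, started at $s=\infty$, stays at or above $1/24$. The fixed point of every sub-root majorant of $\hat\rho$ is also at least $1/24$. None of these methods gives a vanishing bound.

## 5 CONCLUSION

The generalization error of a shared model on any one group can be certified by examining only the models that nearly minimize the training objective. It suffices to look as far as the first slack that exceeds its own Rademacher average by the margin, and Theorem 7 shows that the rest of the profile has essentially nothing to add.

Two limitations remain. Our absolute constants are not optimized, so (3) may be numerically smaller on small samples. Our bound also never falls below order $r/\sqrt{m_i}$. We leave open whether a variance-sensitive certificate can be equally local.

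## References

- Bartlett, P., Bousquet, O., and Mendelson, S. (2005). Local Rademacher complexities. *Annals of Statistics* 33.
- Bartlett, P., Mendelson, S., and Philips, P. (2010). On the optimality of sample-based estimates of the expectation of the empirical minimizer. *ESAIM: Probability and Statistics* 14.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR* 2.
- Buolamwini, J. and Gebru, T. (2018). Gender shades. *Conference on Fairness, Accountability and Transparency*.
- Chen, I., Johansson, F., and Sontag, D. (2018). Why is my classifier discriminatory? *NeurIPS*.
- Cousins, C. (2021). An axiomatic theory of provably-fair welfare-centric machine learning. *NeurIPS*.
- Cousins, C., Kumar, I. E., and Venkatasubramanian, S. (2024). To pool or not to pool: Analyzing the regularizing effects of group-fair training on shared models. *AISTATS*. arXiv:2402.18803.
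- Diana, E., Gill, W., Kearns, M., Kenthapadi, K., and Roth, A. (2021). Minimax group fairness: Algorithms and experiments. *AIES*.
- Dubins, L. and Schwarz, G. (1988). A sharp inequality for sub-martingales and stopping-times. *Astérisque* 157–158.
- Dupuis, B., Viallard, P., Deligiannidis, G., and Şimşekli, U. (2024). Uniform generalization bounds on data-dependent hypothesis sets via PAC-Bayesian theory on random sets. arXiv:2404.17442.
- Foster, D., Greenberg, S., Kale, S., Luo, H., Mohri, M., and Sridharan, K. (2019). Hypothesis set stability and generalization. arXiv:1904.04755.
- Ivanisvili, P., van Handel, R., and Volberg, A. (2020). Rademacher type and Enflo type coincide. *Annals of Mathematics* 192.
- Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics* 34.
- Koltchinskii, V. and Panchenko, D. (2000). Rademacher processes and bounding the risk of function learning. *High Dimensional Probability II*.
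- Lyons, T. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.
- Okoroafor, P. (2026). Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916.
- Sachs, S., van Erven, T., Hodgkinson, L., Khanna, R., and Şimşekli, U. (2023). Generalization guarantees via algorithm-dependent Rademacher complexity. arXiv:2307.02501.
- Semenova, L., Rudin, C., and Parr, R. (2022). On the existence of simpler machine learning models. *FAccT*. arXiv:1908.01755.
- Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning*. Cambridge University Press.
- Sun, H., Chzhen, E., Ganassali, L., and Stoltz, G. (2026). A general condition for fast rates in multi-group learning. arXiv:2610.26198.
- Tuci, M., Bastian, L., Dupuis, B., Navab, N., Birdal, T., and Şimşekli, U. (2025). Stability, complexity and data-dependent worst-case generalization bounds. arXiv:2507.06775.

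## A Proofs

The resampling walk of Section 3 is stopped at a time that depends on the data. The following lemma shows that this costs only $2\tau$. Its proof combines the forward–backward martingale decomposition of Lyons and Zheng (1988) with a maximal inequality of Dubins and Schwarz (1988). The use of a path between independent samples was suggested by the Maurey–Pisier interpolation argument and its discrete counterpart (Ivanisvili et al., 2020).

**Lemma 11 (Maximum Along a Resampling Walk).** Let $y^0,y^m\sim\mathcal D^m$ be independent. Let $y^k$ take its first $k$ coordinates, in any fixed order, from $y^m$ and the rest from $y^0$. If $F$ has bounded differences, then
$$\mathbb E\max_{0\le k\le m}F(y^k)\le\mathbb EF(y^0)+2\tau.$$

*Proof.* Relabel so that step $k$ changes coordinate $k$. Let $F_k$ be $F(y^k)$ with coordinate $k$ integrated out against $\mathcal D$. Integrating it out of $F(y^{k-1})$ gives the same quantity. Put
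$$A_k=F(y^k)-F_k,\qquad A_k'=F(y^{k-1})-F_k.$$
The $A_k$ are martingale differences when we reveal $y^0$ and then $y^m_1,\dots,y^m_m$. The $A'_k$, in reverse order, are martingale differences when we reveal $y^m$ and then $y^0_m,\dots,y^0_1$. Each has conditional range at most $r/m$, hence second moment at most $\tau^2/m$. Telescoping gives
$$F(y^k)=\Big(F(y^0)-\sum_{l=1}^mA_l'\Big)+\sum_{l\le k}A_l+\sum_{l>k}A_l' .$$
The first term has mean $\mathbb EF(y^0)$. It remains to show that each of the two martingales has expected maximum at most $\tau$.

Let $Z_k$ be a martingale with $Z_0=0$ and increments $d_k$ satisfying $\mathbb Ed_k^2\le\tau^2/m$. Put $Q_k=\max_{l\le k}Z_l-Z_k$. Then $Q_k=\max\{Q_{k-1}-d_k,0\}$, so $\mathbb EQ_k^2\le\mathbb EQ_{k-1}^2+\mathbb Ed_k^2$. Hence $\mathbb E\max_kZ_k=\mathbb EQ_m\le\tau$. ∎

### Proof of Theorem 3

Rescale and shift the losses and the budget so that $r=1$ and $|f_h|\le\frac12$. The shift changes neither generalization errors nor Rademacher averages. Write $X(h,z)=R(h,\mathcal D)-\hat R(h,z)$ and $t_-=\max\{-t,0\}$. If $b\equiv-\infty$, take $\gamma=\varepsilon$. Assume otherwise from now on.

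**Part 1.** Define
$$G_c(z)=\sup_h\min\big\{|X(h,z)|-c,\ b(h)-\hat R(h,z)\big\}.$$
This is finite and has bounded differences. The map $c\mapsto\mathbb EG_c$ is continuous, nonincreasing, and at most $1-c$. If $\mathbb EG_\varepsilon\le-\varepsilon$, set $\gamma=\varepsilon$. Otherwise choose $\gamma>\varepsilon$ with $\mathbb EG_\gamma=-\varepsilon$.

In both cases (1) gives $G_\gamma(z)<0$ with probability at least $1-\delta$. On this event, $\hat R(h,z)\le b(h)$ implies $|X(h,z)|<\gamma$.

**Part 2.** Now $\mathbb EG_\gamma=-\varepsilon$. Fix $v\in[0,(\gamma-\varepsilon)/2]$, put $s_v=v+\varepsilon+2\tau$, and define
$$\Psi(z,\sigma)=\sup_h\min\big\{0,\ C(h,z,\sigma)-v,\ b(h)+s_v-\hat R(h,z)\big\}.$$
This has bounded differences in $z$ for fixed $\sigma$, and in $\sigma$ for fixed $z$. We first show that $\mathbb E\Psi\ge-7\tau/2$, and then convert this into a bound on $\rho$.

*Step 1: the walk.* Draw samples $x,x'\sim\mathcal D^m$ and signs $\sigma$, all independently. Let $y^0$ be $x$ with its negatively signed coordinates replaced by those of $x'$. Let $y^m$ be $x$ with its positively signed coordinates replaced by those of $x'$. Given $\sigma$, these are independent samples from $\mathcal D^m$.

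Join them as in Lemma 11, changing the negatively signed coordinates first. If $n$ is the number of negative signs, then $y^n=x$.

*Step 2: a witness on the walk.* Let $N=G_\gamma(x)+\varepsilon$, which has mean zero and variance at most $\tau^2$. Fix $\zeta>0$ and choose $h$, as a function of $x$ alone, within $\zeta$ of the supremum defining $G_\gamma(x)$. With $X=X(h,x)$,
$$|X|\ge2v+N-\zeta,\qquad b(h)-\hat R(h,x)\ge N-\varepsilon-\zeta. \tag{6}$$

Put $c_k=C(h,y^k,\sigma)$. Let $e=m$ if $X\ge0$, and $e=0$ otherwise. We use the part of the walk that runs from index $n$ to index $e$. On this part, the coordinates at which $y^k$ has been resampled all carry the same sign, so
$$|\hat R(h,y^k)-\hat R(h,x)|=|c_k-c_n|. \tag{7}$$

Given $x$, each of $c_n$ and $c_e$ is an average of $m$ independent variables in $[-\frac12,\frac12]$. The conditional mean of $c_n$ is zero. Since
$$\mathbb E[\sigma_lf_h(y^m_l)\mid x]=\tfrac12\big(R(h,\mathcal D)-f_h(x_l)\big)=-\mathbb E[\sigma_lf_h(y^0_l)\mid x],$$
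the conditional mean of $c_e$ is $|X|/2$. Thus $c_n$ and $\xi=c_e-|X|/2$ have mean zero and variance at most $\tau^2$.

Moving from $n$ to $e$, let $K$ be the first index with $c_K\ge v$. If there is none, let $K$ maximize $c_k$ on this part of the walk. Consecutive values of $c_k$ differ by at most $1/m\le2\tau$. In both cases, therefore,
$$c_K\ge\min\{v,c_e\},\qquad 0\le c_K-c_n\le v+(c_n)_-+2\tau.$$
Combining these with (6) and (7) gives
$$c_K-v\ge-\xi_--N_--\zeta,\qquad b(h)+s_v-\hat R(h,y^K)\ge-(c_n)_--N_--\zeta .$$
Hence $\max_k\Psi(y^k,\sigma)\ge-\xi_--(c_n)_--N_--\zeta$.

The negative part of a centered variable of variance at most $\tau^2$ has mean at most $\tau/2$. Letting $\zeta\to0$ yields $\mathbb E\max_k\Psi(y^k,\sigma)\ge-3\tau/2$. Lemma 11, applied conditionally on $\sigma$, now gives, for independent $z$ and $\sigma$,
$$\mathbb E\Psi(z,\sigma)\ge-\tfrac72\tau. \tag{8}$$

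*Step 3: from the witness to a Rademacher average.* Let $a(z)=\tau-\mathbb E_\sigma\Psi(z,\sigma)$. Then $a>0$, and $\mathbb Ea\le9\tau/2$ by (8).

Fix $z$. By the first part of (2), $\Psi(z,\sigma)>-a(z)$ with probability at least $\frac12$ over $\sigma$. For each such $\sigma$, some $h\in S(z,s_v+a(z))$ has $C(h,z,\sigma)>v-a(z)$. This class does not depend on $\sigma$, so the supremum of $C$ over it has bounded differences in $\sigma$. The second part of (2) gives
$$\rho(z,s_v+a(z))\ge v-a(z)-\tau. \tag{9}$$

*Step 4: concentration.* Define
$$\Theta(z)=\inf\{\theta\ge0:\ \rho(z,s_v+\theta)\ge v-\tau-\theta/2\}.$$
The defining inequality holds for every $\theta>\Theta(z)$. By (9), $\Theta\le2a$, so $\mathbb E\Theta\le9\tau$.

Suppose $z$ and $z'$ differ only in coordinate $l$. Then $S(z,s)\subseteq S(z',s+1/m)$. For a fixed nonempty class, let $T$ be its Rademacher average with the $l$th summand deleted. Its Rademacher averages on $z$ and on $z'$ both lie in $[T,T+\frac1{2m}]$, by Jensen's inequality in $\sigma_l$ and by $|f_h|\le\frac12$. Consequently
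$$\rho(z',s+1/m)\ge\rho(z,s)-\tfrac1{2m},$$
which implies $\Theta(z')\le\Theta(z)+1/m$. So $\Theta$ has bounded differences.

By (1), $\Theta(z)<9\tau+u$ with probability at least $1-e^{-u^2/2\tau^2}$. Taking $\theta=9\tau+u$ in the defining inequality proves part 2. ∎

### Proof of Lemma 4

Drop the index $i$, and let $V_a(z)=\inf_h\Phi_h(\hat R(h,z)+a)$. Let $t$ be a $(1-\delta)$-quantile of $V_0$, so that
$$\mathbb P(V_0\le t)\ge1-\delta,\qquad\mathbb P(V_0\ge t)\ge\delta.$$
Set $b(h)=\sup\{u:\Phi_h(u)\le t\}$, with $\sup\emptyset=-\infty$.

Part 1 holds whenever $V_0(z)\le t$. If $h\in S(z,s)$, then $\hat R(h,z)-s<b(h)$, so $\Phi_h(\hat R(h,z)-s)\le t$ by monotonicity. Part 2 therefore holds whenever $V_{2\varepsilon}(z)\ge t$. It remains to show that $\mathbb P(V_{2\varepsilon}<t)\le\delta$.

Let $b'(h)=\sup\{u:\Phi_h(u)<t\}$ and $F(z)=\sup_h\,[b'(h)-\hat R(h,z)]$. Then
$$V_0(z)\ge t\ \Rightarrow\ F(z)\le0,\qquad V_{2\varepsilon}(z)<t\ \Rightarrow\ F(z)\ge2\varepsilon .$$
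The first implication rules out $F\equiv+\infty$. If $F\equiv-\infty$, the second finishes the proof. Otherwise $F$ is finite and has bounded differences. Since $\mathbb P(F\le0)\ge\delta$, the lower tail in (1) forces $\mathbb EF\le\varepsilon$. The upper tail then gives $\mathbb P(F\ge2\varepsilon)\le\delta$. ∎

### Proof of Theorem 5

**Part 1.** Condition on the other groups and drop the index $i$. Take $b$ from Lemma 4 and $\gamma$ from Theorem 3. Outside an event of probability $3\delta$, every minimizer has generalization error at most $\gamma$, and $\hat\rho(s)\ge\rho(z,s)$ for all $s\ge0$. It suffices to show $\gamma\le B$. This is immediate if $\gamma=\varepsilon$, so assume $v^*=(\gamma-\varepsilon)/2>0$.

Let $u(s)=\varepsilon+2\tau\sqrt{\ln(1+s/\tau)}$. Apply Theorem 3, part 2, to the pair $(v,u)=(v^*,\varepsilon)$, and to the pairs $(k\tau,u(k\tau))$ for integers $1\le k\le v^*/\tau$. The failure probabilities sum to at most
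$$\delta+\sum_{k\ge1}\frac\delta{(1+k)^2}<2\delta.$$
Assume that none of these events fails.

Let $s$ be admissible, and put $v=s-\varepsilon-11\tau-u(s)$. Since $\Delta(s)=\varepsilon+18\tau+\frac32u(s)$, admissibility reads
$$v\ge\hat\rho(s)+7\tau+u(s)/2. \tag{10}$$
Suppose $v<v^*$, and let $k=\lfloor v/\tau\rfloor$. By (10), $k\ge1$. Also $k\tau\le v\le s$, so $k\tau+\varepsilon+11\tau+u(k\tau)\le s$. The event for $k$ gives
$$\hat\rho(s)\ge k\tau-\frac{11\tau+u(s)}2>v-\frac{13}2\tau-\frac{u(s)}2,$$
which contradicts (10).

Hence $v\ge v^*$, and so $s\ge v^*+2\varepsilon+11\tau$. The event for $(v^*,\varepsilon)$ gives $\hat\rho(s)\ge v^*-(11\tau+\varepsilon)/2$. Equivalently,
$$\gamma\le2\hat\rho(s)+2\varepsilon+11\tau.$$
This holds for all admissible $s$ on the same event, so $\gamma\le B$.

**Part 2.** Let $s_0=4\hat\rho(\infty)+4\varepsilon$. By (5),
$$\hat\rho(s_0)+\Delta(s_0)\le2\hat\rho(\infty)+\tfrac72\varepsilon+21\tau.$$
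If $2\hat\rho(\infty)\ge21\tau$, then $s_0$ is admissible and $B\le B^{\rm CKV}+11\tau$. Otherwise
$$B\le2\hat\rho(\infty)+2\varepsilon+11\tau\le2\varepsilon+32\tau\le B^{\rm CKV}+32\tau.$$
Finally, $32\tau=16r/\sqrt m$. ∎

### Proof of Corollary 6

Part 1 follows from Theorem 5, a union bound over groups, and monotonicity.

For part 2, (1) gives $\hat R(h^*,\mathbf z_j)\le R(h^*,\mathcal D_j)+\varepsilon_j$ for all $j$, outside a further event of probability $g\delta$. By part 1 and the Lipschitz property, the true malfare of $\hat h$ exceeds its empirical malfare by at most $\lambda\|j\mapsto B_j\|$. The empirical malfare of $\hat h$ is at most that of $h^*$. The latter exceeds the true malfare of $h^*$ by at most $\lambda\|j\mapsto\varepsilon_j\|$. ∎

### Proof of Theorem 7

Let $q\in[0,\frac12]$ be the infimum in the statement. Let $x$ be uniform on $\{1,\dots,n\}$ with $n>m$. For each subset $T$ of size at most $m$, include a hypothesis whose loss is $2q\,\mathbf 1[x\notin T]$. On every sample, every empirical minimizer has empirical risk $0$ and true risk at least $2q(1-m/n)$.

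Losses are nonnegative, so $C(h,z,\sigma)\le\hat R(h,z)\le s+2\varepsilon$ on $\hat{\mathcal H}(s)$. Also, $C(h,z,\sigma)$ is at most $2q$ times the fraction of positive signs. Thus on every sample
$$\hat\rho(s)\le\min\{s+2\varepsilon,\ q\}. \tag{11}$$

We claim that the right side is at most $\varphi(s)+\bar\Delta$. Take $s\le\frac12$. If $s\ge\varphi(s)+\Delta(s)$, then $\varphi(s)\ge q$. Otherwise $\varphi(s)>s-\Delta(\frac12)$, so $\varphi(s)+\bar\Delta>s+2\varepsilon$. For $s>\frac12$, the claim follows from the case $s=\frac12$, where the minimum already equals $q$.

Soundness and monotonicity now give $A(\varphi+\bar\Delta)\ge2q(1-m/n)$. Let $n\to\infty$. ∎

For the remark on coefficients, take $q=\frac12$ and $n=m^2$, so that the generalization error tends to $1$. Since $\hat\rho\le\frac12$, the coefficient $2$ cannot be lowered. If (4) were replaced by $s\ge c\hat\rho(s)+\Delta(s)$ with a fixed $c<1$, then (11) would supply admissible slacks tending to zero, and the resulting bound would tend to zero as well.

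### Proof of Corollary 8

**Part 1.** We have $\hat\rho_i(s)\le\kappa+(s+2\varepsilon_i)/4$. By (5), the slack $s=2\kappa+6\varepsilon_i+42\tau_i$ is admissible. At this slack, $2\hat\rho_i(s)\le3\kappa+4\varepsilon_i+21\tau_i$.

**Part 2.** For utilitarian malfare,
$$\hat{\mathcal H}_i(s)=\{h_\beta:\hat W(\beta)-\hat W(\hat\beta)\le w_i(s+2\varepsilon_i)\}. \tag{12}$$
On this class, $\|\beta-\hat\beta\|_i^2\le w_i(s+2\varepsilon_i)/\mu$. By the contraction lemma (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9), the Rademacher average of the losses is at most $L$ times that of the predictions.

The prediction vectors on group $i$ lie in a subspace of dimension at most $d$, and the projection of $\sigma$ onto that subspace has expected norm at most $\sqrt d$. Centering at $\hat\beta$ and applying Cauchy–Schwarz gives
$$\hat\rho_i(s)\le L\sqrt{d/m_i}\,\sqrt{w_i(s+2\varepsilon_i)/\mu}.\qquad∎$$

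### Proofs of Propositions 9 and 10

Both lower bounds use one observation. Suppose a class offers a free binary choice at each of $J$ distinct inputs, and that each choice changes the loss of at least one sample point at that input by at least $\alpha$. Then
$$\hat{\mathfrak R}\ge\frac{J\alpha}{2m}. \tag{13}$$
Indeed, the supremum over these choices splits across inputs. An input with loss differences $d_l$ contributes $\frac1{2m}\mathbb E|\sum_l\sigma_ld_l|\ge\frac1{2m}\max_l|d_l|$.

**Proposition 9.** Let $N_k$ be the pooled count of the $k$th basis vector, which has mean $\sqrt m$. When $N_k>0$, the coordinate $\hat\beta_k$ is the mean of the corresponding labels. With probability tending to one, the following all hold.

- Every $N_k\ge\sqrt m/2$, by Chernoff and union bounds.
- Every $|\hat\beta_k|\le\frac12$, by Hoeffding and union bounds.
- Group $i$ contains at least $m/2$ distinct inputs, by (1), since the expected number is at least $(1-1/e)m$.

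On this event, (12) becomes
$$\hat{\mathcal H}_i(s)=\Big\{h_\beta:\ \sum_kN_k(\beta_k-\hat\beta_k)^2\le4m(s+2\varepsilon_i)\Big\}.$$
On this class, $\|\beta-\hat\beta\|_2^2\le8\sqrt m\,(s+2\varepsilon_i)$. The loss is $1$-Lipschitz in the prediction and $\mathbb E\|\sum_l\sigma_lx_l\|_2\le\sqrt m$, so contraction gives $\hat\rho_i(s)\le\sqrt{8m^{-1/2}(s+2\varepsilon_i)}$. Corollary 8, part 1, yields $B_i=O(m^{-1/2})$.

For the lower bound, (13) applied to $\{\pm1\}^m$ gives $\hat\rho_i(\infty)\ge\frac14$. The slack in (3) is therefore at least $1$. Let $a=2m^{-1/4}$, which is at most $\frac12$ for large $m$. Since $Ma^2=4m$, the cube $\hat\beta+a\{\pm1\}^m$ lies in $\hat{\mathcal H}_i(1)$. Its binary choices change the loss by $a|\hat\beta_k-y|\ge a/2$. By (13), $\hat\rho_i(1)\ge a/8$, so $B_i^{\rm CKV}\ge a/4=\frac12m^{-1/4}$. ∎

**Proposition 10.** Let $J$ count the inputs that occur exactly twice, with opposite labels. Then
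$$\mathbb EJ=\frac m4\Big(1-\frac1m\Big)^{m-1}\ge\frac m{4e}.$$
Let $U$ be the least empirical risk of a binary classifier. Each input counted by $J$ forces an error, so $\mathbb EU\ge1/(4e)$. Set $p_m=\mathbb EU-2m^{-1/4}$, which lies in $[0,1]$ for large $m$.

Both $U$ and $J/(2m)$ have bounded differences. By (1), with probability tending to one,
$$J\ge m/12,\qquad m^{-1/4}\le U-p_m\le3m^{-1/4}.$$

Take $s=\frac43(\frac52\varepsilon+21\tau)$. For large $m$ we have $s+2\varepsilon<m^{-1/4}$, so $\hat{\mathcal H}(s)$ contains only the abstaining hypothesis and $\hat\rho(s)=0$. By (5), $s$ is admissible, and hence $B=2\varepsilon+11\tau$.

For $s\ge3m^{-1/4}$, the class $\hat{\mathcal H}(s)$ contains every classifier of empirical risk $U$. Such classifiers may label the $J$ tied inputs freely, so (13) gives $\hat\rho(s)\ge J/(2m)\ge1/24$. ∎
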